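\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\sg}{\mathrm{sg}}
\newcommand{\bad}{\mathrm{bad}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bdel}{\boldsymbol\delta}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Near-Square-Root Regret for Piecewise Affine Systems\\ in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

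\begin{document}
\maketitle

\begin{abstract}
Block, Simchowitz and Tedrake showed that a piecewise affine function with $K$ modes can be predicted online with regret $T^{35/36}$ under directional smoothness, given an oracle for an NP-hard least-squares problem. We give a polynomial-time algorithm that needs no oracle, for every fixed $K$ and for noise whose low-order moments are unknown but constant in time. Its regret is $T^{1/2+\eps}$ for two modes, for any number of modes with a pointwise gap, and for any number of modes with generic parameters, Gaussian smoothing and at least four outputs. With one output the generic rate is $T^{4/5+\eps}$. Under only the original smoothness and separation conditions, the rate for $K\ge3$ is $T^{1-1/(4K-7)+\eps}$. Two lower bounds against low-degree polynomials indicate that the exponent $1/2$ is optimal for efficient algorithms, and that no exponent below $1$ works for all $K$ if the condition on the noise is dropped.
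\end{abstract}

\section{Introduction}

A piecewise affine (PWA) system divides its state space into polyhedra and follows a different affine law on each. Such systems are a basic model of contact and other abrupt changes in dynamics. They are hard to predict because the active piece, or \emph{mode}, is never observed, and a small error in a boundary can cause a large error in the prediction.

Block, Simchowitz and Tedrake \cite{BST} showed that a little randomness in the covariates, in the form of directional smoothness \cite{BS}, makes the online problem learnable. Their main theorem bounds the regret by $T^{35/36}$ times a polynomial in the problem parameters. The algorithm calls an empirical risk minimization (ERM) oracle that fits a PWA function to the data. Exact methods for that task take time exponential in the dimension $d$.

Later work improves the rate but keeps an oracle. Block, Rakhlin and Simchowitz \cite{BRS} obtain $\widetilde O(T^{2/3})$ regret for piecewise continuous losses under directional smoothness, with an oracle for perturbed objectives. Oracle-efficient $\sqrt T$ rates are known for well-specified \cite{BRSh} and for arbitrary \cite{VBRS} responses. These pay polynomially in a density ratio, which is exponential in $d$ under small additive smoothing. Without an oracle, algebraic methods identify switched linear models from noise-corrected moments \cite{VSMS,HLD}, but they give no regret bound for predicting the active mode. We ask what regret is possible when all computation is counted.

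\paragraph{Contributions.} For fixed $K$ and $\eps>0$ we give an algorithm whose running time is polynomial in all remaining parameters. Its regret is governed by an exponent $\alpha$ that measures how often the outputs of different modes nearly coincide. Up to a polynomial prefactor, Theorem~\ref{thm:main} bounds the regret by
\[
T^{\max\{1/2,\;4/(4+\alpha)\}+\eps}.
\]
Generic systems under Gaussian smoothing have an $\alpha$ that does not depend on $K$, and with four or more outputs their regret is $T^{1/2+\eps}$. The smoothness and separation conditions of \cite{BST} give $\alpha=1/(K-2)$. Theorem~\ref{thm:lower} gives low-degree evidence that the exponent $1/2$ cannot be improved.

Our theorem does not contain that of \cite{BST}. We treat $K$ as a constant, we assume that the noise moments up to order $2K-2$ do not vary with time, and our dependence on corruptions is weaker. Under the separation condition of \cite{BST} alone, our exponent beats $35/36$ only for $K\le10$, although the oracle is removed for every $K$.

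\paragraph{Key challenges.} If two of three modes have the same output, the problem contains learning an intersection of two halfspaces. No polynomial-time algorithm is known for this, even with an inverse-polynomial margin \cite{KS,APS,PV}. An efficient learner should therefore use the differences between modes, although it knows neither their parameters nor their boundaries.

A second difficulty is the margin. Smoothness allows about $\gamma T$ covariates within distance $\gamma$ of a boundary. The standard analysis of a convex surrogate with regret $\sqrt T$ allows $\sqrt T/\gamma$ mistakes on the other covariates. Balancing the two gives $T^{3/4}$. To reach $\sqrt T$, the cost of a small margin must almost disappear.

\paragraph{Our techniques.} The learner never estimates the system. It forecasts a \emph{distribution} for the noiseless output and keeps the moments of this forecast calibrated against noise-corrected moments of the responses. Its regret is then at most the total variance of its forecasts plus about $\sqrt T$. It remains to show that few forecasts have large variance.

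We construct a polynomial test that refutes any forecast of large variance, unless the covariate is very near a boundary or modes nearly coincide. The coefficients of the test are rational functions of bounded degree in the covariate and the forecast. Their common denominator is unknown and may be tiny. The learner compensates by rescaling its features, separately at each scale of the variance.

The calibration step is defensive forecasting \cite{VTS}, in the randomized form of \cite{FH,FP}. Polynomials that vanish on the modes come from \cite{VSMS}, and the moment correction appears in \cite{HLD}. Rational surrogates for the sign function go back to \cite{Newman,BRSp} and were used for learning in \cite{KS}. Our rescaling adapts the determinant argument for conic feasibility \cite{DVZ}. It plays the role that outlier removal \cite{BFKV} and the Forster transform \cite{Forster} play for a single noisy halfspace. The new elements are the test, the rescaling lemma for rational tests, and the grouping by forecast variance that lets the two work together.

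\section{Setting}

We use the model of \cite{BST}. In round $t$, Nature picks a covariate $x_t\in\R^d$ and a corruption $\bdel_t\in\R^m$, and reveals $x_t$. The learner draws fresh random coins and predicts $\hat y_t$. The noise $e_t$ is then drawn, and the learner sees
\[
y_t=\Theta_{i_t}\bar x_t+e_t+\bdel_t,\qquad \bar x_t=(x_t,1),\qquad
i_t=\operatorname*{arg\,max}_{i\in[K]}\ip{w_i}{\bar x_t}.
\]
Here $K\ge2$, ties go to the smallest index, and the parameters $\Theta_i\in\R^{m\times(d+1)}$ and $w_i\in\R^{d+1}$ are unknown. For a horizon $T\ge2$, put
\[
\Reg_T=\sum_{t=1}^T\|\hat y_t-\Theta_{i_t}\bar x_t\|^2,\qquad \mathcal E=\sum_{t=1}^T\|\bdel_t\|.
\]
Let $\mathcal X_t$ be the $\sigma$-algebra generated by $x_1,\dots,x_t$. Let $\mathcal F_t$ contain everything up to the end of round $t$, and $\mathcal G_t$ everything up to the moment before $e_t$ is drawn. For $J\subseteq[m]$, we write $[y]_J$ for the coordinates, or rows, in $J$. Running times count real arithmetic operations, roots, logarithms and exponentials at unit cost.

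\paragraph{Directional smoothness.} The condition on the covariates is the one used in \cite{BST}.

\begin{assumption}\label{as:smooth}
For all $t$, unit vectors $u$, $b\in\R$ and $\gamma>0$, we have $\P(|\ip u{x_t}-b|\le\gamma\mid\mathcal X_{t-1})\le\gamma/\sigma$.
\end{assumption}

\paragraph{Further assumptions.} Of the next two assumptions, only the sentence about moments goes beyond the main theorem of \cite{BST}.

\begin{assumption}\label{as:bounded}
For all $t$ and $i$, we have $\|\bar x_t\|\le B$, $\|\Theta_i\|_F\le R$ and $\|\bdel_t\|\le1$.
\end{assumption}

\begin{assumption}\label{as:noise}
For all $t$ and $u$, we have $\E[\exp\ip u{e_t}\mid\mathcal G_t]\le\exp(\nu^2\|u\|^2/2)$. The moments of $e_t$ given $\mathcal G_t$ of total degree at most $2K-2$ are deterministic and do not depend on $t$.
\end{assumption}

The moments are unknown to the learner. Any centered i.i.d.\ sub-Gaussian noise qualifies. Finally, we measure how close the modes come to one another.

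\begin{definition}
For $J\subseteq[m]$ let
\[
\kappa_J(x)=\min_{i\ne j}\ \prod_{k\notin\{i,j\}}\big\|[(\Theta_i-\Theta_k)\bar x]_J\big\|,
\]
where the minimum is over ordered pairs and an empty product is $1$. For $\alpha>0$ and $\Lambda\ge1$, an instance is \emph{$(\alpha,\Lambda,p)$-separated} if some $J$ with $|J|\le p$ satisfies $\P(\kappa_J(x_t)\le s\mid\mathcal X_{t-1})\le\Lambda s^\alpha$ for all $t$ and all $s>0$.
\end{definition}

\section{Algorithm and Guarantees}

Fix $K$, $p$ and $\eps$, and set $D=\lceil4/\eps\rceil$. The letters $c$ and $C$ denote positive constants, computable from $K,p,D$, that may change from line to line. We first describe a forecaster for a nonempty set $J$ of at most $p+1$ outputs.

\paragraph{Moment estimates.} Let $R_0=BR+1$ and define
\[
\xi_t=\bar x_t/B,\qquad a_i(\xi)=B[\Theta_i\xi]_J/R_0,\qquad z_t=a_{i_t}(\xi_t)+[\bdel_t]_J/R_0 .
\]
The vectors $\xi_t$, $a_i(\xi_t)$ and $z_t$ have norm at most $1$. Let $\chi(z)\in\R^r$ list the monomials in $z\in\R^J$ of degree at most $2K-2$, so that $r\le C$. We identify a polynomial $\theta$ of that degree with its coefficient vector: $\theta(z)=\ip\theta{\chi(z)}$.

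If a noise vector $e$ has moments $\mu$, then $\E\chi(z+e)=M(\mu)\chi(z)$ for an invertible matrix $M(\mu)$. Given a guess $\mu$ for the moments of $[e_t]_J/R_0$, let $Y_t$ be the projection of $M(\mu)^{-1}\chi([y_t]_J/R_0)$ onto the ball of radius $G$. Lemma~\ref{lem:moments} specifies $G$ and a finite set $\mathcal M_J$ of guesses.

\paragraph{Forecasts.} A \emph{forecast} is a distribution $q$ on the grid $\mathcal Z=\{z\in T^{-1}\mathbb Z^J:\|z\|\le1\}$. Put
\[
\chi_q=\E_q\chi(z),\qquad \bar z_q=\E_qz,\qquad g_q(z)=\|z-\bar z_q\|^2,\qquad v_q=\E_qg_q\le1 .
\]
Let $\phi(\xi,q)\in[-1,1]^N$ list the monomials of degree at most $6K^2D$ in the coordinates of $(\xi,\chi_q)$, including the constant. Then $N\le(2d)^C$. If $v_q>T^{-1/2}$, the \emph{level} of $q$ is the number $v\in\{1,\frac12,\frac14,\dots\}$ with $v/2<v_q\le v$. Other forecasts have no level.

\paragraph{Blocks.} Let $L=\lceil11N\log\Omega\rceil+1$, where $\Omega=(2dT)^C$ comes from Lemma~\ref{lem:test}. The rounds whose forecasts have a given level are divided, in order of arrival, into \emph{stages}. Stage $j=0,1,\dots$ consists of $L$ \emph{blocks} of $2^j$ rounds each. Every block has a matrix $H$, which is the $N\times N$ identity in the first block of a stage. If a block of length $n$ has matrix $H$ and contains the features $\phi_t=\phi(\xi_t,q_t)$, the next block of that stage has matrix
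\begin{equation}\label{eq:rescale}
H+\frac1n\sum_{t\text{ in the block}}\frac{\phi_t\phi_t^\top}{\phi_t^\top H^{-1}\phi_t}.
\end{equation}

The forecaster keeps a vector $S_t$ in a Euclidean space with one scalar slot and one $r\times N$ slot per block. For each forecast $q$ we define a linear map $\Gamma_t(q)$ from $\R^r$ to this space. The scalar slot of $\Gamma_t(q)\psi$ is $T^{-1/2}\ip{g_q}\psi$. If $q$ has a level, and the currently open block of that level has length $n$ and matrix $H$, then the slot of that block is
\begin{equation}\label{eq:u}
n^{-1/2}\,\psi u^\top,\qquad\text{where } u=\frac{H^{-1/2}\phi(\xi_t,q)}{\|H^{-1/2}\phi(\xi_t,q)\|}.
\end{equation}
All other slots are zero. A Cholesky factor can replace $H^{1/2}$ throughout.

\begin{algorithm}[h]
\caption{Forecaster for the outputs $J$ and the guess $\mu$}\label{alg:core}
\begin{algorithmic}[1]
\State Set $S_0=0$ and $n_0=\lceil T^2\log|\mathcal Z|\rceil$.
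\For{$t=1,\dots,T$}
\State Receive $\xi_t$. Set $\eta=1/(T\|S_{t-1}\|)$, or $\eta=0$ if $S_{t-1}=0$.
\For{$j=1,\dots,n_0$}
\State Define $q^j(z)\propto\exp\big(\eta\sum_{k<j}\ip{S_{t-1}}{\Gamma_t(q^k)\chi(z)}\big)$ on $\mathcal Z$.
\EndFor
\State Draw $q_t$ uniformly from $q^1,\dots,q^{n_0}$ and output $\bar z_{q_t}$.
\State Receive $y_t$ and set $S_t=S_{t-1}+\Gamma_t(q_t)(Y_t-\chi_{q_t})$.
\State If $q_t$ has a level, add $t$ to its open block. If that block is now full, open the next one.
\EndFor
\end{algorithmic}
\end{algorithm}

\paragraph{The main algorithm.} Run Algorithm~\ref{alg:core} for every $J$ with $1\le|J|\le p+1$ and every $\mu\in\mathcal M_J$. For each output $o\in[m]$, treat the copies with $o\in J$ as experts. Combine their $o$-th coordinates by exponential weights, with rate $T^{-1/2}$ and loss $a\mapsto a^2-2ay_{t,o}/R_0$. Predict $R_0$ times the weighted mean.

\begin{theorem}[Regret bound]\label{thm:main}
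Fix $K\ge2$, $p\ge1$ and $\eps,\alpha>0$. The main algorithm runs in time $\poly(d,m,\nu,T)$. If Assumptions~\ref{as:smooth}--\ref{as:noise} hold and the instance is $(\alpha,\Lambda,p)$-separated, then with probability at least $1-\delta$,
\[
\Reg_T\le\poly\Big(d,m,B,R,\nu,\tfrac1\sigma,\Lambda,\log\tfrac1\delta\Big)\cdot T^{\eps}
\Big(T^{\max\{\frac12,\frac4{4+\alpha}\}}+T^{\frac2{2+\alpha}}\mathcal E^{\frac\alpha{2+\alpha}}\Big).
\]
The polynomials depend only on $K,p,\eps,\alpha$. The algorithm does not use $\sigma$, $\alpha$, $\Lambda$ or the noise moments.
\end{theorem}

Two more notions describe generic systems. Let $\rho=\min\{m,4\}$ and $k_0=\rho(K-1)$, and let $\Theta_i'$ consist of the first $d$ columns of $\Theta_i$.
\begin{itemize}
\item The covariates are \emph{jointly smooth} if, given $\mathcal X_{t-1}$, every $k_0$-dimensional orthogonal projection of $x_t$ has density at most $\sigma^{-k_0}$. An adversarial point plus $\mathcal N(0,\sigma^2I)$ noise qualifies, even after the noise is conditioned on an event of probability at least $1/2$ to make it bounded.
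\item The parameters are \emph{$\Delta$-transversal} if there is a set $J$ of $\rho$ outputs such that, for each $i$, the $k_0\times d$ matrix stacking $[\Theta_i'-\Theta_k']_J$ over $k\ne i$ has $k_0$ singular values that are at least $\Delta$.
\end{itemize}
When $d\ge k_0$, almost all parameters are transversal. Moreover, a Gaussian perturbation of inverse-polynomial size makes $1/\Delta$ polynomial (Lemma~\ref{lem:generic}). This is the sense in which \cite{BST} call their own separation condition generic.

\begin{corollary}\label{cor:rates}
Fix $K$ and $\eps$, and suppose that Assumptions~\ref{as:smooth}--\ref{as:noise} hold with $\mathcal E=0$. In polynomial time one obtains, with probability at least $1-\delta$,
\[
\Reg_T\le\poly\big(d,m,B,R,\nu,1/\sigma,1/\Delta,\log(1/\delta)\big)\cdot T^{\beta+\eps}
\]
in each of the following cases.
\begin{itemize}
\item[(a)] $K=2$, with no separation condition (read $\Delta=1$). Here $\beta=1/2$.
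\item[(b)] There is a set $J$ of constant size with $\|[(\Theta_i-\Theta_j)\bar x_t]_J\|\ge\Delta$ for all $t$ and $i\ne j$. Here $\beta=1/2$.
\item[(c)] The covariates are jointly smooth and the parameters are $\Delta$-transversal. Here $\beta=4/(4+\rho)$, which is at most $4/5$ and equals $1/2$ when $m\ge4$.
\item[(d)] $K\ge3$ and $\|\Theta_i-\Theta_j\|_F\ge\Delta$ for all $i\ne j$, as in \cite{BST}. Here $\beta=1-1/(4K-7)$.
\end{itemize}
\end{corollary}

\subsection{One-Step Prediction in PWA Systems}

Consider a system with state $\mathsf z_t$, input $\mathsf u_t$ and dynamics $\mathsf z_{t+1}=\Theta_{i_t}(\mathsf z_t,\mathsf u_t,1)+e_t$. This is our model with $x_t=(\mathsf z_t,\mathsf u_t)$ and $y_t=\mathsf z_{t+1}$. Suppose that the trajectory is bounded and that $\mathsf u_t$ is a nominal input, fixed before $e_{t-1}$ is drawn, plus input noise. Let both noises be i.i.d.\ isotropic Gaussians, each conditioned on a centered ball of probability at least $3/4$. Then Assumptions~\ref{as:smooth}--\ref{as:noise} and joint smoothness hold. If the state has dimension at least $4$ and $d\ge4(K-1)$, Corollary~\ref{cor:rates}(c) gives regret $O(T^{1/2+\eps})$ for almost every choice of the $\Theta_i$ and every choice of the $w_i$.

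\subsection{Limits of Efficient Prediction}

We use the low-degree framework \cite{KWB}. For two laws $\mathsf P,\mathsf Q$ of a sample, the \emph{degree-$k$ advantage} is the supremum of $(\E_{\mathsf P}F-\E_{\mathsf Q}F)/\sqrt{\mathrm{Var}_{\mathsf Q}F}$. Here $F$ ranges over polynomials of degree at most $k$ in the covariates whose coefficients are square-integrable functions of the responses.

\begin{theorem}[Low-degree lower bounds]\label{thm:lower}
Fix $\eps\in(0,1/4)$ and $A>0$. Let $d\to\infty$ along perfect squares and $T=\lceil d^A\rceil$. In each case below there are a null law $\mathsf Q$ and a mixture $\mathsf P$ of uncorrupted instances with $m=1$, $1/\sigma\le d$ and a constant pointwise gap between modes, such that the following holds. The advantage at the stated degree tends to $0$. Yet any learner with $\Reg_T=o(T^{\beta-\eps})$ with probability $1-o(1)$ under $\mathsf P$ yields, with $O(T)$ extra operations, a test between $\mathsf P$ and $\mathsf Q$ with error $o(1)$.
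\begin{itemize}
\item[(a)] $K=2$, the noise is standard Gaussian, $\beta=1/2$, and the degree is $\eps^2d$.
\item[(b)] $K\ge3$ is odd, the noise is centered and $1$-sub-Gaussian with a variance that depends on the mode, $\beta=1-1/(2K-2)$, and the degree is $\sqrt d/2$.
\end{itemize}
\end{theorem}

In these instances all $T$ covariates have norm $O(d+\log T)$ with probability $1-o(1)$. Conditioning on this event enforces Assumption~\ref{as:bounded} and changes $\sigma$ by a factor of at most $2$. For large $A$, a polynomial-time learner with regret $\poly(d)\,T^{\beta-2\eps}$ would therefore succeed where all polynomials of degree $\Omega(\sqrt d)$ fail. This is evidence of hardness, not an unconditional lower bound.

Part (a) is a regression form of a lower bound of Diakonikolas, Diakonikolas, Kane, Wang and Zarifis \cite{DDKWZ}. Part (b) uses moment matching along a hidden direction \cite{DKS}. It indicates that Corollary~\ref{cor:rates}(b) fails without the moment condition in Assumption~\ref{as:noise}. See \cite{DMRT} for related hardness of noisy multiclass classification.

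\section{Analysis}\label{sec:analysis}

This section analyzes one copy of Algorithm~\ref{alg:core}. Its four lemmas are proved in Appendix~\ref{app:support}. Nothing in this section uses smoothness.

\subsection{Calibration}

\begin{lemma}\label{lem:moments}
There are $G=((2+\nu)\log(eT))^C\ge\sqrt r$ and an explicit set $\mathcal M_J$ of size at most $((2+\nu)T)^C$ such that, for some nonrandom $\mu\in\mathcal M_J$, we have $\|\E[Y_t\mid\mathcal G_t]-\chi(z_t)\|\le1/T$ for all $t$.
\end{lemma}

We call this guess \emph{correct} and use it for the rest of the section.

\begin{lemma}[Calibration]\label{lem:calib}
Let $U=CG\sqrt L\log(eT)\log(e/\delta)$. With probability at least $1-\delta$,
\[
\Big\|\sum_{t=1}^T\Gamma_t(q_t)\big(\chi(z_t)-\chi_{q_t}\big)\Big\|\le U .
\]
\end{lemma}

\subsection{Refuting Uncertain Forecasts}

For $i\ne j$, put $f_{ij}(\xi)=\ip{w_i-w_j}\xi/\|w_i-w_j\|$ if $w_i\ne w_j$, and $f_{ij}=\mathrm{sign}(j-i)$ otherwise. On the unit ball, $|f_{ij}|\le1$ and $f_{ji}=-f_{ij}$. The active mode $i$ has $f_{ij}\ge0$ for all $j\ne i$. Write
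\[
\kappa(\xi)=\min_{i\ne j}\prod_{k\notin\{i,j\}}\|a_i(\xi)-a_k(\xi)\| .
\]

\begin{lemma}[A rational test]\label{lem:test}
There are $W\in\R^{r\times N}$ and $w_0\in\R^N$ with $\|W\|_F,\|w_0\|\le\Omega=(2dT)^C$ such that the following holds for every $\xi$ in the unit ball and every forecast $q$. Write $\phi=\phi(\xi,q)$ and let $i$ be the active mode at $\xi$. Then $\ip{w_0}\phi\ge1$, and the polynomial $\theta=W\phi/\ip{w_0}\phi$ satisfies:
\begin{itemize}
\item[(i)] $\|\theta\|\le1$, $\E_q\theta=0$ and $\theta(a_i(\xi))\ge0$;
\item[(ii)] if $\min_{j\ne k}|f_{jk}(\xi)|\ge1/T$ and $v_q\kappa(\xi)^2\ge1/(2T)$, then $\theta(a_i(\xi))\ge c\,T^{-1/D}v_q\kappa(\xi)^2$.
\end{itemize}
\end{lemma}

A margin of $1/T$ thus costs only a factor $T^{-1/D}$. Calibration, however, controls tests that are linear in the vector $u$ of \eqref{eq:u}, while $\theta$ is a ratio. The next lemma shows that in some block of every stage, $\theta$ is linear in $u$ up to positive weights that are not small on average.

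\begin{lemma}[Rescaling]\label{lem:rescale}
Consider a completed stage with block length $n$. Let $\theta_t$ and $u_t$ be the values of $\theta$ and $u$ at $(\xi_t,q_t)$. There are a block $b$ of the stage, a matrix $X$ with $\|X\|_F\le1$, and weights $\gamma_t\in(0,1]$ such that
\[
Xu_t=\gamma_t\theta_t\quad\text{for all }t\in b,\qquad\text{and}\qquad\sum_{t\in b}\gamma_t\ge\frac n{2N}.
\]
\end{lemma}

The weights are outside our control, so the test must be effective on almost every round of the block. This is why rounds are grouped by forecast variance. Let $T_v$ be the number of rounds of level $v$, and let
\[
\bad(s)=\#\Big\{t\le T:\ \kappa(\xi_t)<s\ \text{ or }\ \min_{j\ne k}|f_{jk}(\xi_t)|<1/T\Big\}.
\]

\begin{proposition}\label{prop:core}
On the event of Lemma~\ref{lem:calib},
\begin{equation}\label{eq:var}
\sum_{t=1}^T\|\bar z_{q_t}-z_t\|^2\le(U+1)\sqrt T+\sum_v vT_v ,
\end{equation}
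and for every level $v$ and every $s\ge T^{-1/4}$,
\begin{equation}\label{eq:count}
T_v\le CLN^2U^2T^{2/D}\Big(1+\bad(s)+\frac1{v^2s^4}+\frac{\mathcal E}{vs^2}\Big).
\end{equation}
\end{proposition}

\begin{proof}
The scalar slot in Lemma~\ref{lem:calib} equals $T^{-1/2}\sum_t(\|z_t-\bar z_{q_t}\|^2-v_{q_t})$. Rounds with no level contribute at most $\sqrt T$ to $\sum_tv_{q_t}$. This proves \eqref{eq:var}.

If level $v$ completes no stage, then $T_v<L$. Otherwise let $n$ be the block length in its last completed stage, so that $T_v\le4Ln$. Apply Lemma~\ref{lem:rescale} to this stage. Since $\E_{q_t}\theta_t=0$, the slot of block $b$ in Lemma~\ref{lem:calib} gives
\[
\sum_{t\in b}\gamma_t\theta_t(z_t)=\Big\langle X,\sum_{t\in b}(\chi(z_t)-\chi_{q_t})u_t^\top\Big\rangle\le U\sqrt n .
\]
We now bound the left side from below. As $\|\theta_t\|\le1$, the polynomial $\theta_t$ is $C$-Lipschitz on the unit ball. Hence $\theta_t(z_t)\ge\theta_t(a_{i_t}(\xi_t))-C\|\bdel_t\|$, and the first term on the right is nonnegative. If $t\in b$ is not counted by $\bad(s)$, then $v_{q_t}\kappa(\xi_t)^2\ge vs^2/2\ge1/(2T)$, so Lemma~\ref{lem:test}(ii) applies. Therefore
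\[
c\,T^{-1/D}vs^2\Big(\frac n{2N}-\bad(s)\Big)\le U\sqrt n+C\mathcal E .
\]
Either $n\le4N\bad(s)$, or the bracket is at least $n/(4N)$. In the second case,
\[
n\le\frac{CN^2U^2T^{2/D}}{v^2s^4}+\frac{CNT^{1/D}\mathcal E}{vs^2}.
\]
Both cases give \eqref{eq:count}.
\end{proof}

Smoothness and separation bound $\bad(s)$ by about $Ts^\alpha$. Appendix~\ref{app:main} chooses $s$ for each level and aggregates the copies, which proves Theorem~\ref{thm:main}.

\section{Discussion}

For a fixed number of modes and time-invariant noise moments, PWA prediction needs no optimization oracle. In cases (a) and (b) of Corollary~\ref{cor:rates}, and in case (c) with $m\ge4$, the exponent is within $\eps$ of the barrier in Theorem~\ref{thm:lower}(a). The polynomials involved have large degree, and the algorithm is not practical as it stands. We leave three questions open.
\begin{itemize}
\item Is an exponent independent of $K$ possible in case (d)?
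\item Can $T^\eps$ be replaced by a power of $\log T$?
\item The learner produces no model of the system. Can it still achieve the multi-step simulation guarantees of \cite{BST} in polynomial time?
\end{itemize}

\appendix

\section{Lower Bounds}

We prove Theorem~\ref{thm:lower}. In both cases the pairs $(x_t,y_t)$ are i.i.d.\ given a hidden, uniformly random unit vector $w$. Under $\mathsf Q$ the covariates have the same law and the responses are independent of them. The squared advantage plus one is the squared $L^2(\mathsf Q)$ norm of the projection of $d\mathsf P/d\mathsf Q$ onto the allowed polynomials.

\paragraph{Case (a).} Let $x\sim\mathcal N(0,I_d)$ and $y=h(\ip wx)+e$ with $e\sim\mathcal N(0,1)$. Here $h$ is the indicator of a half-line of Gaussian measure $\eta=T^{-1/2-\eps}$. Under $\mathsf Q$, let $y=e$. The likelihood ratio of one pair is $1+h(\ip wx)(\exp(y-1/2)-1)$.

Let $\hat h_j$ be the normalized Hermite coefficients of $h$. The $T$-sample likelihood ratios for $w$ and $w'$ have inner product $\Psi(\ip w{w'})$, where
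\[
\Psi(a)=\Big(1+(\exp(1)-1)\sum_{j\ge0}\hat h_j^2a^j\Big)^T .
\]
Their components of total Hermite degree $j$ contribute exactly the $a^j$ term of $\Psi$. All coefficients of $\Psi$ are nonnegative. For independent $w,w'$ and $j\le\eps^2d$, we have $\E\ip w{w'}^j\le(j/d)^{j/2}\le\eps^j$. So the squared advantage is at most $\Psi(\eps)-1$. Gaussian hypercontractivity \cite[Chapter 11]{OD} states that $\sum_j\hat h_j^2\eps^j\le\|h\|_{1+\eps}^2$. The right side is $\eta^{2/(1+\eps)}=o(1/T)$, so the advantage tends to $0$.

\paragraph{Case (b).} Let $n=\sqrt d$ and let $\zeta\in\mathbb C^n$ be a standard complex Gaussian. Take $x=\zeta\zeta^*$ in the space of Hermitian matrices, identified isometrically with $\R^d$. A projection of $x$ on a unit vector is a combination of $n$ independent $\mathrm{Exp}(1)$ variables with a unit coefficient vector. Some coefficient has size at least $n^{-1/2}$, so the density is at most $\sqrt n$. Thus $\sigma=1/(2\sqrt n)$ works.

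The variable $u=\ip{ww^*}x=|w^*\zeta|^2$ is $\mathrm{Exp}(1)$. Put $k=K-2$ and $\eta=T^{-1/(2K-2)-\eps}$, and define
\[
h(u)=2^{-K}(-1)^i\binom ki\exp(i\eta)\quad\text{for }u\in[i\eta,(i+1)\eta),\ \ 0\le i\le k,
\]
with $h(u)=0$ for $u\ge(k+1)\eta$. These $K$ intervals are the pieces of a maximum of affine functions of $u$, hence of $x$. Since $k$ is odd, the numbers $(-1)^i\binom ki$ are distinct nonzero integers. For small $\eta$, the $K$ values of $h$ therefore lie in $[-\frac12,\frac12]$ and differ pairwise by at least $2^{-K-1}$. Let $y\in\{\pm1\}$ have conditional mean $h(u)$, and let $y$ be uniform under $\mathsf Q$. The likelihood ratio of one pair is $1+yh(u)$.

We use three classical facts about the orthonormal Laguerre polynomials $\mathcal L_j$:
\begin{itemize}
\item $\mathcal L_j(|w^*\zeta|^2)$ lies in the Hermite chaos of degree $2j$ in $\zeta$;
\item $\E[\mathcal L_j(|w^*\zeta|^2)\mathcal L_j(|w'^*\zeta|^2)]=|w^*w'|^{2j}$, by the Hille--Hardy formula;
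\item the $k$-th derivative of $\mathcal L_j$ is at most $\binom jk\exp(u/2)$ in absolute value for $u\ge0$ \cite[22.14.13]{AS}.
\end{itemize}
The Laguerre coefficients of $h$ are integrals of $k$-th finite differences:
\[
\hat h_j=2^{-K}\int_0^\eta\exp(-u)\sum_{i=0}^k(-1)^i\binom ki\mathcal L_j(u+i\eta)\,du .
\]
So $|\hat h_j|\le\binom jk\eta^{k+1}$ for small $\eta$. A polynomial of degree at most $n/2$ in the $x_t$ has degree at most $n$ in the $\zeta_t$. Also, $\E|w^*w'|^{2j}=\binom{n+j-1}j^{-1}\le2^{-j}$ for $j\le n/2$. Arguing as in case (a), the squared advantage is at most
\[
\Big(1+\sum_j\hat h_j^22^{-j}\Big)^T-1\le\exp\big(O(T\eta^{2K-2})\big)-1=o(1).
\]

\paragraph{From a learner to a test.} Let $Z=\sum_t(y_t\hat y_t-\hat y_t^2/2)$. Under $\mathsf Q$, each $y_t$ is centered, $1$-sub-Gaussian and independent of everything before it. So $\E\exp(Z)\le1$ and $\mathsf Q(Z\ge\log T)\le1/T$.

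Under $\mathsf P$, write $y_t=h_t+e_t$, where $h_t$ is the conditional mean. With probability at least $1-1/T$, sub-Gaussianity gives $\sum_te_t\hat y_t\ge-\frac1{16}\sum_t\hat y_t^2-8\log T$. Since $\sum_t\hat y_t^2\le2\sum_th_t^2+2\Reg_T$,
\[
Z=\tfrac12\sum_th_t^2-\tfrac12\Reg_T+\sum_te_t\hat y_t\ \ge\ \tfrac38\sum_th_t^2-\tfrac58\Reg_T-8\log T .
\]
In both cases $\sum_th_t^2\ge c\eta T=cT^{\beta-\eps}$ with probability $1-o(1)$. The test $Z\ge\log T$ therefore has error $o(1)$.\qed

\section{Properties of Smoothness}

\begin{lemma}\label{lem:affine}
Under Assumptions~\ref{as:smooth} and~\ref{as:bounded}, $\P(|\ip{\bar u}{\bar x_t}|\le\gamma\mid\mathcal X_{t-1})\le4B\gamma/\sigma$ for all unit vectors $\bar u\in\R^{d+1}$ and all $\gamma>0$.
\end{lemma}

\begin{proof}
The assumptions force $B\ge1$ and $\sigma\le B$. Write $\bar u=(u,u_0)$. If $\|u\|\ge1/(4B)$, apply Assumption~\ref{as:smooth} to $u/\|u\|$. Otherwise $|u_0|>3/4$ and $|\ip u{x_t}|\le1/4$. The event is then empty for $\gamma\le1/2$, and the bound exceeds $1$ for $\gamma>1/2$.
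\end{proof}

\begin{lemma}\label{lem:generic}
Let $d\ge k_0$, and add independent $\mathcal N(0,\eta^2)$ variables to the entries of arbitrary matrices $\Theta_1',\dots,\Theta_K'$. With probability at least $1-\delta$, the result is $\Delta$-transversal for $\Delta=\eta\delta/(Kk_0^{3/2})$.
\end{lemma}

\begin{proof}
Take $J=[\rho]$, fix $i$, and condition on $\Theta_i'$. The $k_0$ stacked rows are then independent Gaussian vectors. Any $k_0-1$ of them span a proper subspace, so the remaining row is within distance $\gamma$ of their span with probability at most $\gamma/\eta$. If all $k_0$ such distances exceed $\gamma$, the least singular value is at least $\gamma/\sqrt{k_0}$. Take $\gamma=\eta\delta/(Kk_0)$ and apply a union bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
In each case we verify separation and apply Theorem~\ref{thm:main}.

(a) Here $\kappa_J=1$, so the instance is $(4,1,1)$-separated.

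(b) Here $\kappa_J(x_t)\ge\Delta^{K-2}$, so we may take $\alpha=4$ and $\Lambda=1+\Delta^{-4(K-2)}$.

(c) Fix $i$ and let $V_k=[(\Theta_i-\Theta_k)\bar x_t]_J$. Given $\mathcal X_{t-1}$, the vector $(V_k)_{k\ne i}$ has density at most $(\sigma\Delta)^{-k_0}$. Each $V_k$ lies in the ball $\mathcal B\subset\R^\rho$ of radius $2BR$. Summing over ordered pairs $(i,j)$, we obtain for $\alpha<\rho$ that
\[
\E[\kappa_J(x_t)^{-\alpha}\mid\mathcal X_{t-1}]\le K^2(\sigma\Delta)^{-k_0}\,\mathrm{vol}(\mathcal B)\Big(\int_{\mathcal B}\|V\|^{-\alpha}\,dV\Big)^{K-2}.
\]
For fixed $\alpha$ this is at most polynomial in $B,R,1/\sigma,1/\Delta$. Markov's inequality gives separation with this $\alpha$ and $p=4$. Take $\alpha$ close enough to $\rho$ and use the theorem with $\eps/2$.

(d) For each pair of modes, pick a row of $\Theta_i-\Theta_k$ with norm at least $\Delta/\sqrt m$. Let $J$ collect the indices of these rows, so $|J|\le K^2$. If $\kappa_J(x_t)\le s$, then one of the chosen rows has inner product at most $s^{1/(K-2)}$ with $\bar x_t$ in absolute value. By Lemma~\ref{lem:affine}, we may take $\alpha=1/(K-2)$ and $\Lambda=1+4K^2B\sqrt m/(\sigma\Delta)$. Then $4/(4+\alpha)=1-1/(4K-7)$.
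\end{proof}

\section{Supporting Proofs}\label{app:support}

We use the standard bound for exponential weights \cite[Theorem 2.2]{CBL}. With $n$ rounds, $E$ experts, rate $\eta$, and losses or gains in an interval of length $b$, the regret on every sequence is at most
\begin{equation}\label{eq:hedge}
\eta^{-1}\log E+\eta nb^2/8 .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:moments}}

Index the monomials by multi-indices $\mathbf i,\mathbf j$ and set $\mu_{\mathbf 0}=1$. By the binomial theorem, $M(\mu)_{\mathbf i\mathbf j}=\binom{\mathbf i}{\mathbf j}\mu_{\mathbf i-\mathbf j}$ for $\mathbf j\le\mathbf i$, and the other entries vanish. So $I-M(\mu)$ is nilpotent and $M(\mu)^{-1}=\sum_{k=0}^{2K-2}(I-M(\mu))^k$.

By sub-Gaussianity, the true moment vector $\mu^\star$ lies in a known cube of side $(2+\nu)^C$. On this cube, $\|M(\mu)^{-1}\|\le M_0:=(2+\nu)^C$. Let $\mathcal M_J$ be a grid of mesh $c/(M_0T)$ in the cube, and let $\mu$ be a grid point nearest to $\mu^\star$. Before projection, the estimate has conditional bias
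\[
\|M(\mu)^{-1}(M(\mu^\star)-M(\mu))\chi(z_t)\|\le1/(2T).
\]
The norm of this estimate is at most $CM_0(1+\|[e_t]_J\|)^{2K}$. Its conditional second moment is thus at most some $M_1=(2+\nu)^C$. By the sub-Gaussian tail bound, the norm exceeds $G$ with conditional probability at most $1/(4M_1T^2)$, once the constant in $G$ is large enough. By Cauchy--Schwarz, the projection moves the conditional mean by at most $1/(2T)$.\qed

\subsection{Proof of Lemma~\ref{lem:calib}}

\begin{lemma}\label{lem:vector}
Let $\zeta_1,\dots,\zeta_T$ be vectors adapted to $(\mathcal F_t)$, with partial sums $\Sigma_t$. Suppose that $\sum_t\|\zeta_t\|^2\le V^2$ and $\E[\ip{\Sigma_{t-1}}{\zeta_t}\mid\mathcal F_{t-1}]\le V\|\Sigma_{t-1}\|/T$ almost surely. Then, with probability at least $1-\delta$, we have $\max_t\|\Sigma_t\|\le V':=4V\log(e/\delta)$.
\end{lemma}

\begin{proof}
Let $t^*$ be the first time with $\|\Sigma_t\|>V'$, or $T$ if there is none. Put $Z_t=\ip{\Sigma_{t-1}}{\zeta_t}\mathbf 1\{t\le t^*\}$ and $\eta=1/(2VV')$. Then $\eta^2\sum_tZ_t^2\le1/4$. Since $\exp(a-a^2)\le1+a$ for $a\ge-1/2$,
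\[
\E[\exp(\eta Z_t-\eta^2Z_t^2)\mid\mathcal F_{t-1}]\le1+\frac1{2T}.
\]
By Markov's inequality, with probability at least $1-\delta$ we have $\eta\sum_tZ_t\le\frac14+\frac12+\log(1/\delta)$. On this event,
\[
\|\Sigma_{t^*}\|^2\le2\sum_tZ_t+V^2\le VV'\big(3+4\log(1/\delta)\big)+V^2\le V'^2,
\]
so the threshold is never crossed.
\end{proof}

For every $q$ we have $\|g_q\|\le C$, and hence $\|\Gamma_t(q)\|\le C$. A round in a block of length $n$ has $\|\Gamma_t(q_t)\|^2\le C/T+1/n$, and a round in no block has $\|\Gamma_t(q_t)\|^2\le C/T$. There are $O(\log(eT))$ levels, each with $O(\log(eT))$ stages. Therefore
\begin{equation}\label{eq:energy}
\sum_t\|\Gamma_t(q_t)\|^2\le CL\log^2(eT).
\end{equation}

The inner loop of Algorithm~\ref{alg:core} runs exponential weights on $\mathcal Z$ with gains bounded by $C\|S_{t-1}\|$. By \eqref{eq:hedge}, every $z\in\mathcal Z$ satisfies
\[
\frac1{n_0}\sum_{j=1}^{n_0}\ip{S_{t-1}}{\Gamma_t(q^j)(\chi(z)-\chi_{q^j})}\le\frac{C\|S_{t-1}\|}T .
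\]
The same bound holds at $z=z_t$, because $z_t$ is within $C/T$ of $\mathcal Z$ and $\chi$ is $C$-Lipschitz on the unit ball. The point $z_t$ is fixed before $q_t$ is drawn. Together with Lemma~\ref{lem:moments}, this gives
\[
\E[\ip{S_{t-1}}{S_t-S_{t-1}}\mid\mathcal F_{t-1}]\le C\|S_{t-1}\|/T .
\]
Since $\|Y_t-\chi_{q_t}\|\le2G$, \eqref{eq:energy} shows that Lemma~\ref{lem:vector} applies to $S_t$ with $V=CG\sqrt L\log(eT)$. It also applies to the martingale $S_t'=\sum_{k\le t}\Gamma_k(q_k)(Y_k-\E[Y_k\mid\mathcal G_k])$. Use failure probability $\delta/2$ for each. The vector to be bounded is
\[
S_T-S_T'-\sum_t\Gamma_t(q_t)\big(\E[Y_t\mid\mathcal G_t]-\chi(z_t)\big),
\]
and the last sum has norm at most $C$.\qed

\subsection{Proof of Lemma~\ref{lem:test}}

\paragraph{The construction.} Put $\tau_l=T^{-l/D}$ for $0\le l\le D$, and define the odd function
\[
\sg(a)=\sum_{l=0}^D\frac{\tau_la}{\tau_l^2+a^2}.
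\]
Each term has the sign of $a$ and absolute value at most $1/2$. If $\tau_{l+1}\le a\le\tau_l$, then term $l$ is at least $a/(2\tau_l)\ge T^{-1/D}/2$. Using term $D$ for $a<1/T$ and term $0$ for $a>1$, we obtain, for any $c_0\in(0,1]$,
\begin{equation}\label{eq:sg}
\sg(a)\ge\tfrac12c_0T^{-1/D}\qquad\text{whenever }c_0/T\le a\le1/c_0 .
\end{equation}

We suppress $\xi$ from the notation. Let $\ell_j=\|z-a_j\|$ and define polynomials of degree $2K-2$ in $z$ by
\[
A_j(z)=\prod_{k\ne j}\ell_k^2,\qquad P(z)=\ip{z-a_1}{z-a_2}\prod_{k\ge3}\ell_k^2 .
\]
Let $\lambda_j=\E_qA_j\ge0$, $\lambda=\sum_j\lambda_j$ and $\pi=\E_qP$. The unnormalized test is
\[
\vartheta(z)=\sum_{j<k}\sg(f_{jk})\,\frac{\lambda_kA_j(z)-\lambda_jA_k(z)}{1/T+\lambda}+\sg(\pi)\big(\pi-P(z)\big).
\]
Every term has mean zero under $q$. The $a_j$ lie in the unit ball and $\lambda_j\le\lambda$, so $\|\vartheta\|\le C_0$ for a constant $C_0\ge1$. We set $\theta=\vartheta/C_0$.

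Let $i$ be the active mode and $A^\star=A_i(a_i)$. We have $P(a_i)=0$, and $A_j(a_i)=0$ for $j\ne i$. Thus
\begin{equation}\label{eq:drift}
\vartheta(a_i)=\frac{A^\star}{1/T+\lambda}\sum_{j\ne i}\sg(f_{ij})\lambda_j+\pi\,\sg(\pi).
\end{equation}
All terms are nonnegative, which proves (i).

\paragraph{Proof of (ii).} Let $\omega=\max_{j,k}\|a_j-a_k\|$. We use that $\E_q\ell_j^2\ge v_q$ for every $j$.

\emph{Case 1: $v_q\ge144\omega^2$.} If $\ell_1\ge2\omega$, then $\ip{z-a_1}{z-a_2}\ge\ell_1^2/2$ and every $\ell_k\ge\ell_1/2$. If $\ell_1<2\omega$, then every $\ell_k\le3\omega$. In both situations,
\[
P(z)\ge(\ell_1^2/4)^{K-1}-2(9\omega^2)^{K-1}.
\]
By Jensen's inequality, $\pi\ge(v_q/4)^{K-1}-2(v_q/16)^{K-1}\ge\frac12(v_q/4)^{K-1}$. Also $\kappa^2\le\omega^{2(K-2)}\le v_q^{K-2}$. Hence $\pi\ge cv_q\kappa^2\ge c/(2T)$, while $\pi\le4^{K-1}$. By \eqref{eq:sg}, the last term of \eqref{eq:drift} is at least $cT^{-1/D}v_q\kappa^2$.

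\emph{Case 2: $v_q<144\omega^2$.} Some $a_j$ is at distance at least $\omega/2$ from $a_i$. So $A^\star\ge\kappa^2\omega^2/4\ge v_q\kappa^2/576$. We claim that for all $z$,
\begin{equation}\label{eq:pointwise}
\sum_{j\ne i}A_j(z)\ge4^{2-K}\kappa^2\ell_i^2,\qquad A_i(z)\le4^{K-1}A^\star+4\sum_{j\ne i}A_j(z).
\end{equation}
For the first inequality, let $a_h$ be a mode nearest to $z$, so that $\ell_k\ge\|a_h-a_k\|/2$ for all $k$. Choose $j\ne i$ with $h\in\{i,j\}$. Then $A_j(z)=\ell_i^2\prod_{k\notin\{i,j\}}\ell_k^2\ge4^{2-K}\kappa^2\ell_i^2$.

For the second inequality, if $\ell_j\le2\ell_i$ for some $j\ne i$, then $A_i(z)\le4A_j(z)$. Otherwise $\ell_j\le\|a_i-a_j\|+\ell_j/2$ for all $j\ne i$. Then $\ell_j\le2\|a_i-a_j\|$, and so $A_i(z)\le4^{K-1}A^\star$.

Put $\lambda'=\sum_{j\ne i}\lambda_j$. Averaging \eqref{eq:pointwise} over $q$ gives $\lambda'\ge cv_q\kappa^2\ge c/(2T)$ and $\lambda\le4^{K-1}A^\star+5\lambda'$. Therefore $1/T+\lambda\le C(A^\star+\lambda')$. Since $1/T\le f_{ij}\le1$ for $j\ne i$, \eqref{eq:sg} and \eqref{eq:drift} give
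\[
\vartheta(a_i)\ge cT^{-1/D}\frac{A^\star\lambda'}{A^\star+\lambda'}\ge cT^{-1/D}\min\{A^\star,\lambda'\}\ge cT^{-1/D}v_q\kappa^2 .
\]

\paragraph{The rational form.} A common denominator for $\theta$ is
\[
Q=(1/T+\lambda)\prod_{l=0}^D\Big[(\tau_l^2+\pi^2)\prod_{j<k}(\tau_l^2+f_{jk}^2)\Big]\ge T^{-C_1},\qquad C_1=1+2(D+1)K^2 .
\]
The coefficients of $A_j$ and $P$ are polynomials in $\xi$ of degree at most $2K-2$. So $\lambda_j$ and $\pi$ are polynomials in $(\xi,\chi_q)$ of degree at most $2K-1$. It follows that $Q$ and each coefficient of $Q\theta$ are polynomials in $(\xi,\chi_q)$ of degree at most
\[
(D+1)(K^2+3K-2)+4K-2\le6K^2D .
\]
They are built by at most $C$ additions and multiplications from bounded constants, the coordinates of $\chi_q$, the $f_{jk}$ and the coordinates of the $a_j$. Each of these has coefficient $\ell_1$ norm at most $C\sqrt{d+1}$. This norm is subadditive and submultiplicative, so the resulting polynomials have norm at most $(2d)^C$. Let $w_0$ and $W$ be the coefficients of $T^{C_1}Q$ and $T^{C_1}Q\theta$.\qed

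\subsection{Proof of Lemma~\ref{lem:rescale}}

Let $H_1=I,H_2,\dots,H_L$ be the matrices of the stage, and define $H_{L+1}$ by one more application of \eqref{eq:rescale}. Put
\[
\Phi_b=\Omega^2+w_0^\top(H_b-I)w_0 .
\]
The matrix $H_b-I$ is a nonnegative combination of the matrices $\phi_t\phi_t^\top$. By Lemma~\ref{lem:test}, $\|W\phi_t\|\le\ip{w_0}{\phi_t}$ and $\|\phi_t\|^2\le N\le N\ip{w_0}{\phi_t}^2$. Consequently,
\begin{equation}\label{eq:three}
w_0^\top H_bw_0\le\Phi_b,\qquad\tr(WH_bW^\top)\le\Phi_b,\qquad\tr H_b\le N\Phi_b .
\end{equation}
For block $b$ and $t\in b$, define
\[
X_b=\frac{WH_b^{1/2}}{\sqrt{\Phi_b}},\qquad\gamma_t=\frac{\ip{w_0}{\phi_t}}{\sqrt{\Phi_b}\,\|H_b^{-1/2}\phi_t\|}.
\]
Then $X_bu_t=\gamma_t\theta_t$. By \eqref{eq:three} and Cauchy--Schwarz, $\|X_b\|_F\le1$ and $0<\gamma_t\le1$. The update \eqref{eq:rescale} gives
\[
\Phi_{b+1}=\Phi_b\Big(1+\frac1n\sum_{t\in b}\gamma_t^2\Big),\qquad
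\frac{\det H_{b+1}}{\det H_b}=\det\Big(I+\frac1n\sum_{t\in b}u_tu_t^\top\Big)\ge2 .
\]
The last inequality holds because the added matrix is positive semidefinite with trace $1$. By \eqref{eq:three} and the AM--GM inequality, $\Phi_{L+1}\ge\tr(H_{L+1})/N\ge2^{L/N}$.

Suppose every block had $\sum_{t\in b}\gamma_t^2<n/(2N)$. Then $2^{L/N}\le\Omega^2\exp(L/(2N))$, and so $L\le2N\log\Omega/(\log2-\frac12)\le11N\log\Omega$. This contradicts the choice of $L$. Hence some block has $\sum_{t\in b}\gamma_t\ge\sum_{t\in b}\gamma_t^2\ge n/(2N)$.\qed

\section{Proving Theorem~\ref{thm:main}}\label{app:main}

In this section, $\lesssim$ hides a polynomial in $d,m,B,R,\nu,1/\sigma,\Lambda,\log(1/\delta)$ and $\log T$. In particular, $N,L,G,U\lesssim1$. We use $O(m\log(eT))$ events and divide the failure probability $\delta$ equally among them.

\paragraph{One forecaster.} Let $J^\star$ be the set in the definition of separation. Fix an output $o$, and consider the copy with $J=J^\star\cup\{o\}$ and the correct guess. Adding a coordinate cannot decrease distances, so $\kappa(\xi_t)\ge\kappa_{J^\star}(x_t)/R_0^{K-2}$. By Lemma~\ref{lem:affine}, the probability given $\mathcal X_{t-1}$ that $\bad(s)$ counts round $t$ is at most
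\[
p_s=\Lambda(R_0^{K-2}s)^\alpha+\frac{4K^2B^2}{\sigma T}.
\]
Hence $\E\exp(\bad(s))\le\exp(2Tp_s)$. Apply Markov's inequality at each power of two in $[T^{-1/4},1]$. The function $\bad$ is nondecreasing and at most $T$, so
\[
\bad(s)\lesssim1+Ts^\alpha\qquad\text{simultaneously for all }s\ge T^{-1/4}.
\]

For a level $v\in(T^{-1/2},1]$, choose
\[
s=\max\Big\{(v^2T)^{-1/(4+\alpha)},\ \big(\mathcal E/(vT)\big)^{1/(2+\alpha)}\Big\}.
\]
Then $s\ge T^{-1/4}$, and both $1/(v^2s^4)$ and $\mathcal E/(vs^2)$ are at most $Ts^\alpha$. By \eqref{eq:count},
\[
vT_v\lesssim T^{2/D}(1+vTs^\alpha)\le T^{2/D}\Big(1+v^{\frac{4-\alpha}{4+\alpha}}T^{\frac4{4+\alpha}}+(vT)^{\frac2{2+\alpha}}\mathcal E^{\frac\alpha{2+\alpha}}\Big).
\]
If $\alpha\le4$, the middle term is at most $T^{4/(4+\alpha)}$ because $v\le1$. If $\alpha>4$, it is at most $\sqrt T$ because $v>T^{-1/2}$. Summing over the levels in \eqref{eq:var} gives
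\begin{equation}\label{eq:onecopy}
\sum_t\|\bar z_{q_t}-z_t\|^2\lesssim T^{2/D}\Big(T^{\max\{\frac12,\frac4{4+\alpha}\}}+T^{\frac2{2+\alpha}}\mathcal E^{\frac\alpha{2+\alpha}}\Big).
\end{equation}

\paragraph{Aggregation.} Let $b_t\in[-1,1]$ be this copy's prediction for output $o$, and let $\hat b_t=\hat y_{t,o}/R_0\in[-1,1]$ be the aggregated prediction. Write $\mathrm{loss}_t(a)=a^2-2ay_{t,o}/R_0$. Then
\[
(\hat b_t-z_{t,o})^2-(b_t-z_{t,o})^2=\mathrm{loss}_t(\hat b_t)-\mathrm{loss}_t(b_t)+2(\hat b_t-b_t)e_{t,o}/R_0 .
\]
With the allotted probability, $\max_t|y_{t,o}|\lesssim1$. The logarithm of the number of experts is also $\lesssim1$. By convexity and \eqref{eq:hedge}, the loss differences sum to $\lesssim\sqrt T$. The remaining terms are conditionally centered and $(4\nu)^2$-sub-Gaussian, so with the allotted probability they also sum to $\lesssim\sqrt T$. Thus $\sum_t(\hat b_t-z_{t,o})^2$ obeys the bound \eqref{eq:onecopy}.

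Now $R_0z_{t,o}$ is coordinate $o$ of $\Theta_{i_t}\bar x_t+\bdel_t$. Therefore
\[
\Reg_T\le2R_0^2\sum_{o=1}^m\sum_{t=1}^T(\hat y_{t,o}/R_0-z_{t,o})^2+2\sum_{t=1}^T\|\bdel_t\|^2 .
\]
The last sum is at most $\mathcal E\le T^{2/(2+\alpha)}\mathcal E^{\alpha/(2+\alpha)}$. Finally, $T^{2/D}\le T^{\eps/2}$, and any fixed power of $\log T$ is $O(T^{\eps/2})$. This proves the regret bound.

\paragraph{Running time.} There are at most $(m+1)^{p+1}((2+\nu)T)^C$ copies. In each round, each copy performs $n_0=O(T^2\log T)$ updates of a distribution on at most $(2T+1)^{p+1}$ points. Each update uses linear algebra in dimension $N\le(2d)^C$. The total time is polynomial in $d,m,\nu$ and $T$.\qed

\end{document}
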